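# Information complexity of inverse problems under unknown smoothness. Adaptation by random probing and its limitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy linear observations an inverse problem requires when the smoothness of its solution is unknown. The solution lies in one of $K\ge2$ nested Hilbert balls, the error is measured in a Banach space $Y$, and the functionals may be chosen freely, sequentially and at random.

Suppose the noise is white and $Y$ has cotype 2. Then, for every operator, a single method matches with probability $3/4$ any method that knows the ball. It loses a factor $O(\sqrt{\log K})$ in accuracy and uses four times as many observations, plus $O(K^2\log K)$. Already for $K=2$ this property characterizes cotype 2. For bounded deterministic noise that does not depend on the randomization, methods with fixed designs can be matched in every Banach space.

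For operators acting along a Hilbert scale, with smoothness in a compact interval, we obtain the optimal orders of accuracy and of information simultaneously. For periodic Sobolev balls, white noise and errors in $L_q$, $q>2$, we determine the required number of observations up to logarithmic factors.

*Key words and phrases.* Ill-posed problems, information complexity, adaptation, sequential design, Gaussian white noise, cotype.

## 1. Introduction and statement of the main problem

We ask how much data an ill-posed problem needs if the smoothness of its solution is not known. For known smoothness the answer is due to Mathé and Pereverzev [19]. Let the operator act with step $a$ along a Hilbert scale, and let the solution have smoothness $\mu$. The best order of accuracy at noise level $\delta$ then requires
$$N\asymp\delta^{-1/(\mu+a+\kappa)}\tag{1.1}$$
observations, where $\kappa=0$ for deterministic noise and $\kappa=1/2$ for white noise.

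Smooth solutions thus need few data. The usual adaptive methods reach the best accuracy without knowing $\mu$, but they start from an amount of data dictated by the lowest admitted smoothness $\mu_0$. This contrast is pointed out in [19, Section 8], and it raises two questions.

First, can one method attain both the accuracy and the number of observations that belong to the true smoothness? For smoothness classes given by Hilbert balls we show that it can, for arbitrary operators and a large class of norms, if the design may be random and is chosen in two rounds. Early stopping of a prescribed design does not suffice.

Second, on what does the answer depend? Under deterministic noise the norm plays no role. Under white noise the answer is positive for all problems exactly when the error space has cotype 2.

We now make the setting precise. All spaces are real and separable. Let $Y$ be a Banach space, $X$ a Hilbert space, and $A$ a linear map from a linear subspace of $Y$ to $X$. An *ellipsoid* is the closed unit ball $M$ of a Hilbert space $H$, contained in the domain of $A$, for which the inclusion $H\to Y$ and the map $A:H\to X$ are bounded. Balls in Hilbert scales and general source sets are examples.

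A *method* draws a random seed and then observes
$$y_i=\langle Ax,\varphi_i\rangle+\delta\xi_i,\qquad i=1,\dots,\tau .\tag{1.2}$$
The $\varphi_i\in X$ are orthonormal, so there are no repetitions. Each $\varphi_i$, the decision to stop, and the output $\hat x\in Y$ are measurable functions of the seed and of the observations made so far. A non-orthogonal family of functionals can be evaluated at no extra cost by orthonormalizing it. We consider two kinds of noise.

- *Deterministic noise:* $\xi_i=\langle\xi,\varphi_i\rangle$, where $\|\xi\|\le1$ and $\xi$ does not depend on the seed. Bounds are to hold for every such $\xi$.
- *White noise:* the $\xi_i$ are independent standard normal variables, independent of the seed.

The methods we construct take their functionals from a fixed finite-dimensional subspace of $X$. By rotation invariance we may then write $\xi_i=\langle\xi,\varphi_i\rangle$ in the second case too, with $\xi$ a Gaussian white noise on $X$. We put $y_\delta=Ax+\delta\xi$.

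A method has *accuracy $\varepsilon$ on $M$* if $\mathbf P(\|x-\hat x\|_Y\le\varepsilon)\ge3/4$ for all $x\in M$. It is an *$(\varepsilon,n)$-method on $M$* if
$$\mathbf P\big(\|x-\hat x\|_Y\le\varepsilon\ \text{ and }\ \tau\le n\big)\ge 3/4\qquad\text{for all }x\in M .$$

The main problem is the following. Let $M_1\subset\dots\subset M_K$ be ellipsoids, and suppose that each $M_k$ has its own $(\varepsilon_k,n_k)$-method. Is there one method which performs almost as well on all of them?

**Example 1.** The mechanism can be seen on one block $z\in\mathbb R^J$ of directly observed coefficients. In the Euclidean norm, the block is worth reading if $|z|_2^2$ is much larger than $\delta^2J$. Looking at a few coordinates does not decide this, since $z$ may be a single spike. A random unit vector $\varphi$, however, satisfies $\mathbf E\langle z,\varphi\rangle^2=|z|_2^2/J$. A block worth reading is therefore visible in one random observation. In the maximum norm a spike of height about $\delta\sqrt{\log J}$ already matters, and it is invisible in such an observation.

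The property which separates these cases is *cotype 2*. It means that there is a constant $C_Y\ge1$ with
$$\sum_i\|v_i\|_Y^2\le C_Y^2\,\mathbf E\Big\|\sum_ig_iv_i\Big\|_Y^2\tag{1.3}$$
for all finite families in $Y$, the $g_i$ being independent standard normal variables. Hilbert spaces, the spaces $L_q$ with $1\le q\le2$, and the trace class have cotype 2. The spaces $L_q(0,1)$ with $q>2$ and $C(0,1)$ do not; see [8].

The main results are Theorem 1 in Section 4 and its converse, Theorem 2 in Section 5. Sections 6 and 7 treat Hilbert scales and recovery in $L_q$.

## 2. Adaptation and the amount of data. Earlier work

The information complexity of [19] was developed further in [21] and [18], for a known class of solutions. For a known ellipsoid, exact data and a Hilbert norm, sequential and random designs give essentially no gain; see Novak [23], and Krieg and Ullrich [13] for a recent survey. The gain found below comes from not knowing the class.

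Adaptation of the accuracy is usually achieved by the principle of Lepskii [15]; see [20] for discretized inverse problems and Tsybakov [24] for the uniform norm. The principle compares each candidate with all finer ones, so it uses the finest data. Blanchard, Hoffmann and Reiß [5] study early stopping of the singular value expansion. They show that rules which see only the coefficients read so far cannot adapt. They obtain adaptation over a restricted range when the norm of the full data vector is supplied as well.

Checking a reconstruction by a few additional random measurements is known from compressed sensing. We refer to Ward [25], Malioutov, Sanghavi and Willsky [16], and, for low-rank matrices, Carpentier, Eisert, Gross and Nickl [6]. We combine this idea with Lepskii's principle. Gaussian measurements estimate Hilbert norms only, so the essential step is to find Hilbert norms which control the error in $Y$ without loss.

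For that step we use Gaussian priors, as do Heinrich [10] for Monte Carlo approximation and Juditsky and Nemirovski [12] for linear estimation. We combine them with the separation argument behind the factorization theorems of Pietsch and Kwapień [8]. The entropy computation in Section 5 is standard in adaptive sensing [4, 7].

To our knowledge, neither the simultaneous attainment of (1.1) and of the optimal accuracy, nor the connection with cotype, has been established before.

## 3. Known smoothness: Lower bounds

In this section the noise is white, $M$ is the unit ball of $H$, and **an $(\varepsilon,n)$-method on $M$ is assumed to exist**, with $\varepsilon>0$. We derive three consequences. In Sections 3 and 4 the letter $C$ denotes absolute constants.

We need the Gelfand widths and the modulus of continuity,
$$c_m(M)=\inf_{\operatorname{codim}F\le m}\ \sup_{x\in M\cap F}\|x\|_Y,\qquad \omega(M,\eta)=\sup\{\|x\|_Y:\ x\in M,\ \|Ax\|\le\eta\},$$
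where $F$ runs through the closed subspaces of $H$. By homogeneity,
$$\|x\|_Y^2\le\omega(M,\eta)^2\big(\|x\|_H^2+\eta^{-2}\|Ax\|^2\big),\qquad x\in H.\tag{3.1}$$

For a linear map $u:\mathbb R^d\to H$ let $\gamma(u)=(\mathbf E\|ug\|_Y^2)^{1/2}$, with $g$ standard Gaussian. We write $\|u\|_{HS}$ for the Hilbert–Schmidt norm and $P_F$ for orthogonal projections. By Jensen's inequality, $\gamma(u\Sigma^{1/2})$ is increasing in the matrix $\Sigma\ge0$.

Two further facts on a centered Gaussian vector $G$ in $Y$ will be used.

- Anderson's inequality [1]: $\mathbf P(\|G+v\|\le r)\le\mathbf P(\|G\|\le r)$ for all $v\in Y$.
- If $\mathbf P(\|G\|\le r)\ge1/2$, then $(\mathbf E\|G\|^2)^{1/2}\le Cr$; see [14, Section 3.1].

**Lemma 1.** *Let $u:\mathbb R^d\to H$ satisfy $\|u\|_{HS}\le1$.*

(i) *If $\|Au\|\le\delta$, then $\gamma(u)\le C\varepsilon$.*

(ii) *In any case there is a subspace $F\subset\mathbb R^d$ of codimension at most $n$ with $\gamma(uP_F)\le C\varepsilon$.*

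*Proof.* Stop the method after $n$ observations, with output $0$ if it has not finished. Let $x=ug/4$. Then $x\in M$ with probability at least $15/16$, so $\|x-\hat x\|_Y\le\varepsilon$ with probability at least $45/64>1/2$. Fix a seed and observations for which the conditional probability of this event exceeds $1/2$.

The likelihood is the product of the normal densities in (1.2), and the $\varphi_i$ are functions of the seed and the observations. Hence the conditional law of $g$ is Gaussian, with covariance
$$\Sigma=\Big(I+\frac1{16\delta^2}\sum_i b_i\otimes b_i\Big)^{-1},\qquad b_i=(Au)^*\varphi_i ,$$
where the sum has at most $n$ terms. The two Gaussian facts give $\gamma(u\Sigma^{1/2})\le C\varepsilon$.

In case (i), Bessel's inequality yields $\Sigma\ge I/2$. For (ii) let $F$ be the orthogonal complement of the $b_i$; then $\Sigma\ge P_F$. Monotonicity completes the proof. □

The case $d=1$ of (i) shows that $\omega(M,\delta)\le C\varepsilon$. Therefore
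$$\omega(M,\delta\sqrt t)\le C\sqrt t\,\varepsilon,\qquad t\ge1.\tag{3.2}$$

In spaces of cotype 2, Gelfand widths also bound the error of sequential methods.

**Lemma 2.** *If $Y$ has cotype 2, then $c_{4n}(M)\le CC_Y\varepsilon$.*

*Proof.* Let $c=c_{4n}(M)>0$ and $d=4n+1$. The Riesz representers in $H$ of the functionals in the unit ball of $Y^*$ form a bounded set $\mathcal K$, and $\|x\|_Y=\sup_{k\in\mathcal K}\langle x,k\rangle_H$. For every subspace $E\subset H$ of dimension less than $d$,
$$\sup_{k\in\mathcal K}\operatorname{dist}_H(k,E)=\sup_{x\in M\cap E^\perp}\|x\|_Y\ge c .$$
Choose $k_1,\dots,k_d\in\mathcal K$ whose parallelepiped has at least half the supremal volume. By the last display this volume is positive, and each $k_i$ has distance at least $c/2$ from the span of the others.

The inverse squares of these distances are the diagonal entries of the inverse Gram matrix. So the operator $\Gamma=\sum k_i\otimes k_i$ on $V=\operatorname{span}\{k_i\}$ satisfies $\operatorname{tr}\Gamma^{-1}\le4d/c^2$. If $E\subset V$ has dimension at least $d/2$, the Cauchy–Schwarz inequality gives
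$$\sum_i\|P_Ek_i\|_H^2=\operatorname{tr}(P_E\Gamma)\ge\frac{(\dim E)^2}{\operatorname{tr}(P_E\Gamma^{-1})}\ge\frac{dc^2}{16}.$$
Normalizing the longest $P_Ek_i$, we find an $H$-unit vector in $E$ with $Y$-norm at least $c/4$.

Identify $V$ with $\mathbb R^d$ and apply Lemma 1(ii) to $d^{-1/2}$ times the inclusion of $V$ in $H$. We obtain $F\subset V$ with $\dim F\ge3n+1$ and $\gamma(P_F)\le C\varepsilon\sqrt d$. In $F$ we can successively choose $n+1$ orthonormal vectors of $Y$-norm at least $c/4$. Now (1.3) gives $(n+1)c^2/16\le C_Y^2C^2\varepsilon^2d$, and $d\le4(n+1)$. □

The next lemma is the central one. It replaces the data norm in (3.1) by a much weaker seminorm, in which white noise has size of order one.

**Lemma 3.** *Let $Y$ have cotype 2, let $t\in\mathbb N$, and put $\rho=C_Y\big(C\varepsilon+\omega(M,\delta\sqrt t)\big)$, with $C$ from Lemma 1. There is an operator $W$ on $X$ with $0\le W\le I/t$ and $\operatorname{tr}W\le1$ such that*
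$$\|x\|_Y^2\le\rho^2\big(\|x\|_H^2+\delta^{-2}\langle WAx,Ax\rangle\big),\qquad x\in H.\tag{3.3}$$

*Proof.* The operators with $0\le W\le I/t$ and $\operatorname{tr}W\le1$ form a convex set $\mathcal W$, which is compact in the weak operator topology. To each finite family $x_1,\dots,x_d\in H$ assign the continuous affine function
$$f(W)=\sum_i\Big(\|x_i\|_Y^2-\rho^2\|x_i\|_H^2-\rho^2\delta^{-2}\langle WAx_i,Ax_i\rangle\Big).$$
These functions form a convex cone. By Ky Fan's lemma [8, 9.10], if each of them is nonpositive somewhere on $\mathcal W$, then all are nonpositive at one common point. Such a point satisfies (3.3). So it suffices to treat a single nonzero family.

Define $u$ by $ue_i=x_i$. Take the $t$ largest nonzero singular values of $Au$, or all of them if there are fewer. Let $P$ and $Q$ be the projections onto the corresponding right and left singular vectors, and put $W=Q/t\in\mathcal W$. Then $\sum\langle WAx_i,Ax_i\rangle=\|AuP\|_{HS}^2/t$. After rescaling the family we may assume
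$$\|u\|_{HS}^2+\frac{\|AuP\|_{HS}^2}{t\delta^2}=1 .$$
The remaining singular values are then at most $\delta$, so Lemma 1(i) gives $\gamma(u(I-P))\le C\varepsilon$. Applying (3.1) to $uPg$ and taking expectations gives $\gamma(uP)\le\omega(M,\delta\sqrt t)$. By (1.3), $\sum\|x_i\|_Y^2\le C_Y^2\gamma(u)^2\le\rho^2$, which is $f(W)\le0$. □

## 4. Adaptation by random probing

We first construct a linear method of small rank whose error is controlled in a Hilbert norm.

**Lemma 4.** *Let $M$ be the unit ball of $H$, let $T$ be a bounded operator on $X$, and let $F\subset H$ be a closed subspace of codimension at most $m$. Suppose that*
$$\|x\|_Y^2\le\rho^2\big(\|x\|_H^2+\delta^{-2}\|TAx\|^2\big)\quad(x\in H),\qquad \|v\|_Y\le\rho\|v\|_H\quad(v\in F).$$
*In the case of white noise let $T$ be Hilbert–Schmidt. Then there are a bounded operator $S:X\to H$ of rank at most $m$ and a Hilbert norm $[\,\cdot\,]$ on $H$ with $\|\cdot\|_Y\le\sqrt2\rho\,[\,\cdot\,]$ and*
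$$[x-Sy_\delta]^2\le2+\|T\xi\|^2,\qquad x\in M.\tag{4.1}$$

*Proof.* Put $\Phi x=(x,\delta^{-1}TAx)\in H\oplus X$. Define $\tilde x\in H$ by letting $\Phi\tilde x$ be the orthogonal projection of $(0,\delta^{-1}Ty_\delta)$ onto $\Phi(H)$. This is a weighted Tikhonov regularization. Since $\Phi(x-\tilde x)$ is the projection of $(x,-T\xi)$, we have
$$\|\Phi(x-\tilde x)\|^2\le1+\|T\xi\|^2,\qquad x\in M.$$
Let
$$[x]^2=\inf_{v\in F}\big(\|\Phi(x-v)\|^2+\|v\|_H^2\big).$$
This is a quotient of a Hilbert norm, and it is equivalent to $\|\cdot\|_H$. The hypotheses give $\|x\|_Y\le\sqrt2\rho[x]$.

Let $\Pi$ be the $[\,\cdot\,]$-orthogonal projection onto the $H$-orthogonal complement of $F$, and put $Sy_\delta=\Pi\tilde x$. For $x\in M$ we have $[x-\Pi x]\le[P_Fx]\le\|P_Fx\|_H\le1$. Hence
$$[x-\Pi\tilde x]^2=[x-\Pi x]^2+[\Pi(x-\tilde x)]^2\le1+\|\Phi(x-\tilde x)\|^2 ,$$
which proves (4.1). □

We come to the main result. A method has *two rounds* if it chooses one batch of functionals from the seed alone, and a second batch after seeing the first observations.

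**Theorem 1.** *Let $M_1\subset\dots\subset M_K$ be ellipsoids, $0<\varepsilon_1\le\dots\le\varepsilon_K$, $n_1\le\dots\le n_K$, and $t\in\mathbb N$.*

(a) *Let the noise be white and let $Y$ have cotype 2. Suppose that for each $k$ there is an $(\varepsilon_k,n_k)$-method on $M_k$. Then there is one two-round method such that, for every $k$ and every $x\in M_k$, with probability at least $1-2Ke^{-t}$,*
$$\|x-\hat x\|_Y\le CC_Y\big(\varepsilon_k+\omega(M_k,\delta\sqrt t)\big),\qquad\tau\le4n_k+2K^2t .\tag{4.2}$$

(b) *Let the noise be deterministic and let $Y$ be arbitrary. Suppose that for each $k$ some nonrandom method with a fixed design of $n_k$ elements has worst-case error at most $\varepsilon_k$ on $M_k$. Then the same conclusion holds with (4.2) replaced by*
$$\|x-\hat x\|_Y\le45\,\varepsilon_k,\qquad\tau\le n_k+2K^2t .$$

*In both cases $\tau\le4n_K+2K^2t$ always holds.*

*Proof.* We proceed in three steps.

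*Step 1: the candidates.* We check the hypotheses of Lemma 4 for each $M_k$, with numbers $\rho_1\le\dots\le\rho_K$.

In case (a), Lemmas 2 and 3 provide them with $m=4n_k$, $T_k=W_k^{1/2}$ and $\rho_k=CC_Y(\varepsilon_k+\omega(M_k,\delta\sqrt t))$. By Gaussian concentration,
$$\|T_k\xi\|\le\|T_k\|_{HS}+\sqrt{2t}\,\|T_k\|\le1+\sqrt2$$
with probability at least $1-e^{-t}$.

In case (b), let $x\in M_k$ be annihilated by the design, or satisfy $\|Ax\|\le\delta$. Then both $x$ and $-x$ are compatible with zero data, so $\|x\|_Y\le\varepsilon_k$. By (3.1) we may take $m=n_k$, $T_k=I$ and $\rho_k=\varepsilon_k$.

In either case we obtain operators $S_k$ and norms $[\,\cdot\,]_k$ on the spaces $H_k$ with
$$\mathbf P\big([x-S_ky_\delta]_k\le3\big)\ge1-e^{-t},\qquad x\in M_k.\tag{4.3}$$

*Step 2: the method.* For $k<l$ we have $H_k\subset H_l$. Define on $H_l$ the Hilbert norm
$$[x]_{kl}^2=\inf_{v\in H_k}\big([v]_k^2+[x-v]_l^2\big).$$
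It satisfies $\|x\|_Y\le2\rho_l[x]_{kl}$. Since $S_k-S_l$ has finite rank, there is a bounded operator $B_{kl}$ from $X$ to a Euclidean space with
$$d_{kl}:=[(S_k-S_l)y_\delta]_{kl}=|B_{kl}y_\delta|_2 .$$

In the first round we draw, for each pair $k<l$, $4t$ independent standard Gaussian vectors $g$ and observe $\langle y_\delta,B_{kl}^*g\rangle$. This takes at most $2K^2t$ observations. Let $\hat d_{kl}$ be the root mean square of the $4t$ values. Given the noise, $\hat d_{kl}^{\,2}$ is distributed as $d_{kl}^2\chi^2_{4t}/(4t)$. Chernoff's bound gives
$$\mathbf P(\hat d_{kl}>2d_{kl})\le e^{-t},\qquad\mathbf P(\hat d_{kl}<d_{kl}/2)\le e^{-t}.\tag{4.4}$$

Let $\hat k$ be the least index $i$ such that $\hat d_{il}\le10$ for all $l>i$. The index $K$ always qualifies. In the second round we make the $\operatorname{rank}S_{\hat k}$ observations needed to compute $\hat x=S_{\hat k}y_\delta$.

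*Step 3: error and cost.* Let $x\in M_k$. By (4.3) and (4.4), with probability at least $1-2Ke^{-t}$ we have simultaneously
$$[x-S_ly_\delta]_l\le3\ \ (l\ge k),\qquad\hat d_{kl}\le2d_{kl}\ \ (l>k),\qquad d_{ik}\le2\hat d_{ik}\ \ (i<k).$$
For $l>k$, the decomposition $(S_k-S_l)y_\delta=(S_ky_\delta-x)+(x-S_ly_\delta)$ shows that $d_{kl}\le3\sqrt2<5$. Hence $\hat k\le k$, which gives the bound on $\tau$.

If $\hat k<k$, then $d_{\hat kk}\le20$, so $\|\hat x-S_ky_\delta\|_Y\le40\rho_k$. Moreover $\|x-S_ky_\delta\|_Y\le3\sqrt2\rho_k$. In all cases $\|x-\hat x\|_Y\le45\rho_k$. □

For $K\ge2$ and $t=\lceil\log 8K\rceil$ the probability is at least $3/4$. By (3.2) the accuracy in (a) is then at most $CC_Y\sqrt{\log K}\,\varepsilon_k$. In Hilbert scales the term $\omega$ is negligible and the logarithm disappears; see Section 6.

*Remark 1.* The method never estimates a norm in $Y$. This matters, because cotype 2 does not make the norm itself accessible. The trace norm, for instance, has no sketches of bounded size and bounded distortion, as shown by Andoni, Krauthgamer and Razenshteyn [3]. Theorem 1 applies to it nevertheless.

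## 5. Limitations of adaptation. Necessity of cotype 2

Every ellipsoid contains $0$. A lower bound on the number of observations at $x=0$ therefore applies to every smoothness class. We first show that the freedom to choose the design cannot be dropped. For the singular value design, compare [5].

**Proposition 1.** *Let a method have accuracy $\varepsilon$ on $M$ and be an $(\varepsilon,n)$-method on $\{0\}$. Suppose that either its functionals form an initial segment of a fixed orthonormal sequence, or the noise is deterministic and the method is nonrandom. Then $c_n(M)\le2\varepsilon$.*

*Proof.* For deterministic noise take $\xi=0$. In both cases, the first $n$ functionals used at $x=0$ belong to a fixed set of at most $n$ elements. If $x\in M$ and $Ax$ is orthogonal to these, the event
$$\mathcal A=\{\tau\le n,\ \|\hat x\|_Y\le\varepsilon\}\tag{5.1}$$
has the same probability at $x$ as at $0$, which is at least $3/4$. So it meets the event $\|x-\hat x\|_Y\le\varepsilon$, and $\|x\|_Y\le2\varepsilon$. □

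For unrestricted methods we have a converse to Lemma 3.

**Lemma 5.** *Under white noise, let a method have accuracy $\varepsilon$ on $M$ and be an $(\varepsilon,n)$-method on $\{0\}$. Then there is an operator $W\ge0$ with $\operatorname{tr}W\le n$ such that*
$$\langle WAx,Ax\rangle\ge\delta^2\qquad\text{for all }x\in M\text{ with }\|x\|_Y>2\varepsilon .$$

*Proof.* Let $\mathbf P_x$ be the law of the seed and the first $\min(\tau,n)$ observations, and put
$$W=\mathbf E_0\sum_{i\le\min(\tau,n)}\varphi_i\otimes\varphi_i .$$
By the chain rule, the relative entropy of $\mathbf P_0$ with respect to $\mathbf P_x$ equals $\langle WAx,Ax\rangle/(2\delta^2)$. If $x\in M$ and $\|x\|_Y>2\varepsilon$, the event (5.1) satisfies $\mathbf P_0(\mathcal A)\ge3/4$ and $\mathbf P_x(\mathcal A)\le1/4$. The relative entropy is then at least $\frac12\log3>\frac12$. □

**Theorem 2.** *For a Banach space $Y$ and white noise, the following are equivalent.*

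(i) *$Y$ has cotype 2.*

(ii) *There is a constant $B$ with the following property. Let $X$, $A$ and $\delta$ be arbitrary. Let $M_1\subset M_2$ be ellipsoids which have $(\varepsilon_k,n_k)$-methods, where $0<\varepsilon_1\le\varepsilon_2$ and $n_1\le n_2$. Then one method is a $\big(B\varepsilon_k,B(n_k+1)\big)$-method on $M_k$ for both $k=1$ and $k=2$.*

*Proof.* Theorem 1(a) with $K=2$ and $t=3$, together with (3.2), shows that (i) implies (ii).

Assume (ii). Finite-dimensional spaces have cotype 2, so let $\dim Y=\infty$. By perturbation it suffices to prove (1.3) for linearly independent $v_1,\dots,v_d$. On their span define $A$ by $Av_i=e_i\in\mathbb R^d$, and put $\gamma^2=\mathbf E\|\sum g_iv_i\|_Y^2$.

By Chebyshev's inequality, observing all $d$ coordinates and inverting $A$ is a $(2\delta\gamma,d)$-method on the whole span. Let $\varepsilon=2B\delta\gamma$. Take an ellipsoid $M_2$ in the span which contains the points $x_i=3\varepsilon v_i/\|v_i\|_Y$. Let $M_1$ be a multiple of $M_2$ so small that $\hat x=0$ is a $(2\delta\gamma,0)$-method on it.

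Apply Lemma 5 to the method given by (ii). We obtain $\operatorname{tr}W\le B$ and
$$9\varepsilon^2\,\langle We_i,e_i\rangle\ge\delta^2\|v_i\|_Y^2,\qquad i=1,\dots,d.$$
Summation gives $\sum\|v_i\|_Y^2\le36B^3\gamma^2$. □

*Remark 2.* The failure of (ii) can be almost complete. Let $Y=\ell_q^d$ with $q>2$ and $d\ge2$, let $A=I$, and let $M_2$ be the Euclidean ball of radius $b\delta\sqrt{\log d}$.

Observe all $d$ coordinates and apply soft thresholding at $h=3\delta\sqrt{\log d}$. With probability at least $3/4$, the error in each coordinate is at most $\min(|x_i|,2h)$. This gives accuracy $\varepsilon_2=6b^{2/q}\delta\sqrt{\log d}$.

Given $B$, choose $b$ with $b>12Bb^{2/q}$, and apply Lemma 5 to the points $b\delta\sqrt{\log d}\,e_i$. A method of accuracy $B\varepsilon_2$ on $M_2$ can then be a $(B\varepsilon_2,n)$-method on $\{0\}$ only if $n\ge d/(b^2\log d)$.

## 6. Application to problems in Hilbert scales

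Let $\{X^\lambda\}$ be the Hilbert scale generated by an operator $L\ge I$ whose $i$th eigenvalue is of order $i$. Let $X_R^\mu$ be the ball of radius $R$ in $X^\mu$. We assume, for some $a\ge0$,
$$\|Ax\|\asymp\|x\|_{-a},\qquad x\in X^{-a}.\tag{6.1}$$
Up to a normalization of $L$, this covers the setting of [19], including the equations of Symm and Abel. Let $Y=X^\nu$, and let $\kappa$ be as in (1.1).

From now on $\Lambda=\log(1/\delta)$, and $\delta$ is sufficiently small. Constants may depend on the parameters of the problem, but not on $\delta$ or $x$.

**Theorem 3.** *Assume (6.1), and let $-a\le\nu<\mu_0<\mu_1$ and $R>0$. For either kind of noise there is a two-round method, independent of $\mu$, such that for all $\mu\in[\mu_0,\mu_1]$ and $x\in X_R^\mu$,*
$$\big(\mathbf E\|x-\hat x\|_\nu^2\big)^{1/2}\le C\delta^{\frac{\mu-\nu}{\mu+a+\kappa}},\qquad\mathbf E\,\tau\le C\delta^{-\frac1{\mu+a+\kappa}}.\tag{6.2}$$
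*In contrast, consider a method of one of the two kinds in Proposition 1 which satisfies the first bound for $\mu=\mu_0$. At $x=0$, with $\xi=0$ in the deterministic case, it has $\mathbf E\,\tau\ge c\,\delta^{-1/(\mu_0+a+\kappa)}$.*

*Proof.* Let $P_n$ project onto the first $n$ eigenvectors of $L$. By (6.1), $\|P_nx\|_\nu\le Cn^{\nu+a}\|Ax\|$. So there is an operator $U_n$ of rank $n$ with $U_nA=P_n$ and $\|U_n\|_{X\to X^\nu}\le Cn^{\nu+a}$.

On $X_R^\mu$, the worst-case or root mean square error of $U_ny_\delta$ is at most
$$C\big(n^{-(\mu-\nu)}+\delta n^{\nu+a+\kappa}\big).$$
The same splitting gives
$$\omega(X_R^\mu,\delta\sqrt t)\le C\big(n^{-(\mu-\nu)}+\delta\sqrt t\,n^{\nu+a}\big).$$
For $n=\lceil\delta^{-1/(\mu+a+\kappa)}\rceil$ the first expression has the order claimed in (6.2). If $\kappa=1/2$ and $t\le n$, so has the second. The constants are uniform in $\mu\in[\mu_0,\mu_1]$.

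Apply Theorem 1 to the balls $X_R^\mu$, where $\mu$ runs from $\mu_1$ down to $\mu_0$ through a grid of mesh at most $1/\Lambda$ with $K=O(\Lambda)$ points. Rounding $\mu$ down to the grid changes the powers of $\delta$ in (6.2) by bounded factors. Choose $t=O(\Lambda)$ with $2Ke^{-t}\le\min(\delta^2,1/n_K)$. The first round then costs $O(\Lambda^3)$ observations.

Finally replace $\hat x$ by $0$ whenever $\|\hat x\|_\nu>2R$. This does not increase the error, and bounds it by $3R$. The exceptional event now adds $O(\delta)$ to the root mean square error and $O(1)$ to the expected cost of the second round. This proves (6.2).

For the last assertion, suppose that the root mean square error on $X_R^{\mu_0}$ is at most $\varepsilon$, and that $\mathbf E\tau\le n$ at $x=0$. By Markov's inequality, the proof of Proposition 1 applies with $3\varepsilon$ and $\lfloor8n\rfloor$. It remains to use $c_m(X_R^{\mu_0})\asymp(m+1)^{-(\mu_0-\nu)}$. □

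Both orders in (6.2) are those shown in [19] to be optimal for known $\mu$. Under white noise, Lemma 2 shows that sequential methods which know $\mu$ cannot lower the second one either.

For Abel's equation we have $a=1/2$. Under white noise, the $L_2$-error $\delta^{\mu/(\mu+1)}$ is thus attained with $O(\delta^{-1/(\mu+1)})$ observations on average, without knowledge of $\mu$.

## 7. Application to recovery in $L_q$ and to stable summation

Let $\{X^\lambda\}$ now be the Sobolev scale of 1-periodic functions, let (6.1) hold, and let the noise be white. We measure the error in $L_q(0,1)$ with $2<q\le\infty$, where $q=\infty$ stands for $C(0,1)$. Put $\beta=1/2-1/q$, and for $\mu>\beta$,
$$r(\mu)=\min\Big\{\frac{\mu}{\mu+a+1/2},\ \frac{\mu-\beta}{\mu+a}\Big\},\qquad\theta(\mu)=\min\Big\{\frac{2\beta}{\mu-\beta},\ \frac1{\mu+a}\Big\}.$$
Up to logarithms, $\delta^{r(\mu)}$ is the familiar minimax rate on $X_R^\mu$; see [9, 11]. The function $r$ increases, $\theta$ decreases, and
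$$\theta(\mu)=r(\mu)\,\frac{2\mu+2a+1}{\mu-\beta}-2.\tag{7.1}$$

We use the orthonormal basis of periodized Meyer wavelets [22]. Level $j$ consists of $J=2^j$ functions $\psi_{jk}$, and the constant function is treated as one more level with $J=1$. For $v=\sum_kz_k\psi_{jk}$ one has
$$\|v\|_\lambda\asymp J^\lambda|z|_2\quad(\lambda\in\mathbb R),\qquad\|v\|_{L_q}\asymp J^\beta|z|_q .\tag{7.2}$$

We also need two random estimates. The first is the Monte Carlo method of Mathé [17]. The second adapts the max-stability sketch of Andoni [2].

**Lemma 6.** *Let $p\ge1$, and let $w\in\mathbb R^J$ with $\log J=O(\Lambda)$.*

(i) *From $O(p\Lambda)$ random linear functionals of $w$ one can compute a vector $\tilde w$ which satisfies $|\tilde w-w|_\infty\le|w|_2/\sqrt p$ with probability at least $1-\delta^2$.*

(ii) *From $O(p\Lambda^2)$ random linear functionals of $w$ one can compute, for any 1-Lipschitz function $\phi:\mathbb R\to[0,\infty)$, a number $Z_\phi$. For each fixed $\phi$, with probability at least $1-\delta^2$,*
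$$\tfrac12|\phi(w)|_q-C_q|w|_2/\sqrt p\ \le\ Z_\phi\ \le\ 4|\phi(w)|_q+C_q|w|_2/\sqrt p .$$

*Here $\phi$ acts coordinatewise, and the functionals depend neither on $w$ nor on $\phi$.*

*Proof.* For (i) let $\tilde w=m^{-1}\sum_{i\le m}\langle g_i,w\rangle g_i$, with standard Gaussian vectors $g_i$. Each coordinate is an average of independent variables with mean $w_k$ and subexponential norm at most $C|w|_2$. By Bernstein's inequality the failure probability is at most $2Je^{-cm/p}$.

For (ii) let $\alpha_k=E_k^{-1/q}$, with independent standard exponential variables $E_k$. If $q<\infty$ and $v\ge0$ is nonzero, then
$$\mathbf P\big(\max_k\alpha_kv_k\le s|v|_q\big)=\exp(-s^{-q}).$$
So the maximum lies between $\frac12|v|_q$ and $4|v|_q$, except with probability at most $e^{-4}+1/16$. For $q=\infty$ this is trivial.

Since $q>2$, we have $\mathbf E\alpha_k^2<\infty$. Hence $|(\alpha_kw_k)|_2\le C_q|w|_2$, except with probability $1/16$. Applying (i) to the vector $(\alpha_kw_k)$ then yields $\tilde w$ with $\alpha_k|\tilde w_k-w_k|\le C_q|w|_2/\sqrt p$ for all $k$.

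Therefore $\max_k\alpha_k\phi(\tilde w_k)$ satisfies the claimed bounds with probability at least $3/4$. Let $Z_\phi$ be the median of $O(\Lambda)$ independent copies. □

**Theorem 4.** *Let $2<q\le\infty$, $\mu_0>\beta$ and $R>0$. For $\mu\ge\mu_0$ put*
$$N(\mu,\mu_0,\delta)=\delta^{-1/(\mu+a+1/2)}+\delta^{-\theta(\mu_0)}.$$

(a) *There is a two-round method, independent of $\mu$ and $R$, with the following property. For each $\mu\ge\mu_0$, all sufficiently small $\delta$ and every $x\in X_R^\mu$, with probability at least $1-\delta$,*
$$\|x-\hat x\|_{L_q}\le C\Lambda^2\delta^{r(\mu)},\qquad\tau\le C\Lambda^3N(\mu,\mu_0,\delta).$$

(b) *Fix $\mu\ge\mu_0$ and $b\ge0$. Suppose that a method has accuracy $\Lambda^b\delta^{r(\mu_0)}$ on $X_R^{\mu_0}$ and is a $(\Lambda^b\delta^{r(\mu)},n)$-method on $X_R^\mu$. Then $n\ge\Lambda^{-b'}N(\mu,\mu_0,\delta)$ for small $\delta$, where $b'$ does not depend on $\delta$.*

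*Proof.* We begin with (b). Let $\varepsilon_0$ be the accuracy on $X_R^{\mu_0}$. By (7.2) there is a level with $J\asymp\varepsilon_0^{-1/(\mu_0-\beta)}$ on which all the functions $x_k=3\varepsilon_0\psi_{jk}/\|\psi_{jk}\|_{L_q}$ belong to $X_R^{\mu_0}$. The restriction of $A$ to this level has norm at most $CJ^{-a}$. Lemma 5 gives
$$J\delta^2\le\sum_k\langle WAx_k,Ax_k\rangle\le C\varepsilon_0^2J^{-2\beta-2a}\,n ,$$
and therefore
$$n\ge c\,\delta^2\,\varepsilon_0^{-(2\mu_0+2a+1)/(\mu_0-\beta)}.\tag{7.3}$$
By (7.1) this is $\delta^{-\theta(\mu_0)}$, up to a power of $\Lambda$.

It remains to account for the first term of $N$. If $r(\mu)=(\mu-\beta)/(\mu+a)$, then $\theta(\mu_0)\ge\theta(\mu)=1/(\mu+a)$, so that term is the smaller one. Otherwise $r(\mu)=\mu/(\mu+a+1/2)$. Lemma 2, applied in $Y=L_2$, then gives $(n+1)^{-\mu}\le C\Lambda^b\delta^{r(\mu)}$, as required.

We prove (a) in three steps. Each random estimate below fails with probability at most $\delta^2$. There are $O(\Lambda^2)$ of them, and we argue on the event that none fails.

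*Step 1: thresholding with a given budget.* We use the $O(\Lambda)$ levels with $J\le\delta^{-1/(\mu_0-\beta)}$. By (7.2), the others contribute $O(\delta)$ to the error.

Let $z\in\mathbb R^J$ be the coefficients of $x$ on level $j$. By (7.2), duality and (6.1), we have $|z|_2\le CJ^{-\mu}$ and $z=U_jAx$ for an operator with $\|U_j\|\le CJ^a$. Linear functionals of $w=U_jy_\delta$ are admissible observations. For a suitable $\lambda=C\sqrt\Lambda\ge1$, independent of $\mu$ and $R$,
$$|w-z|_\infty\le s:=\lambda\delta J^a .$$
For a budget $p\in[1,\infty]$ define
$$h_j(p)=9s\max\{1,\sqrt{J/p}\},\qquad b_j(p)=J^\beta\,\big|\min(|z|,h_j(p))\big|_q .$$

Put
$$p_0=\delta^{-\theta(\mu_0)},\quad\varepsilon=\delta^{r(\mu)},\quad J_0=\delta^{-1/(\mu+a+1/2)},\quad J_1=\varepsilon^{-1/(\mu-\beta)}.$$
The definition of $r$ and (7.1) give
$$J_0^{-\mu}=\delta J_0^{a+1/2}\le\varepsilon,\qquad\delta J_1^{\mu+a}\le1,\qquad\delta^2J_1^{2\mu+2a+1}=\delta^{-\theta(\mu)}\le p_0.\tag{7.4}$$
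We claim that
$$b_j(p)\le C\lambda\varepsilon\quad\text{and}\quad\varepsilon\le\delta p^{a+1/2}\qquad\text{whenever }p\ge\max(J_0,p_0).\tag{7.5}$$

For $J\le J_0$ the first inequality follows from $b_j(p)\le J^{1/2}h_j(p)$. For $J\ge J_1$ we have $b_j(p)\le CJ^{\beta-\mu}\le C\varepsilon$, and this holds for every $p$. In between, interpolation of $\ell_q$ between $\ell_2$ and $\ell_\infty$ gives
$$b_j(p)\le CJ^{\beta-\mu}\big(J^\mu h_j(p)\big)^{2\beta}.$$
The logarithm of the right side is convex in $\log J$. By (7.4) the right side is at most $C\lambda\varepsilon$ at $J_0$ and at $J_1$, hence also between them.

The second inequality in (7.5) is clear if $\varepsilon=J_0^{-\mu}$. Otherwise $J_1=\delta^{-1/(\mu+a)}\le p_0$ and $\varepsilon=\delta J_1^{a+\beta}$, which again suffices.

*Step 2: the first round.* On each level we estimate $|w|_2$ within a factor 2 from $O(\Lambda)$ Gaussian functionals, as in (4.4). Call the level *quiet* if the estimate is at most $4s\sqrt J$. On a quiet level $|w|_2\le8s\sqrt J$. On any other level $|z|_2>s\sqrt J$, which forces $J\le CJ_0$.

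We also observe the functionals of Lemma 6(ii), with budget $p_0$, on every level. For $p\in\{p_0,2p_0,4p_0,\dots\}$ put
$$\phi(v)=\min\{(|v|-s)_+,\,h_j(p)\},\qquad e_j=8C_qs\sqrt{J/p_0},\qquad\hat b_j(p)=\tfrac14J^\beta(Z_\phi-e_j)_+ .$$
Only $O(\Lambda)$ different functions $\phi$ occur on each level. Coordinatewise,
$$\phi(w)\le\min(|z|,h_j(p))\le\phi(w)+\min(|z|,2s).$$
On quiet levels we therefore have
$$\hat b_j(p)\le b_j(p)\le8\hat b_j(p)+4J^\beta e_j+b_j(\infty).\tag{7.6}$$

Let $\hat p$ be the least grid value $p$ for which $\hat b_j(p)\le\Lambda\delta p^{a+1/2}$ on all quiet levels. Let $p^*$ be the least grid value which is at least $J_0$. For small $\delta$, (7.5) and (7.6) give $\hat p\le p^*\le2N(\mu,\mu_0,\delta)$.

We check that $b_j(\hat p)\le C\Lambda\varepsilon$ on quiet levels. If $\hat p=p^*$ or $J\ge J_1$, this was shown in Step 1. Otherwise $\hat p<J_0$ and $J<J_1$. Then (7.4) gives $\hat b_j(\hat p)\le\Lambda\varepsilon$ and $J^\beta e_j\le C\lambda\varepsilon$. Now use (7.6), together with (7.5) for $p=\infty$.

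*Step 3: the second round.* On each quiet level apply Lemma 6(i) with budget $\hat p$ and fresh randomness. This gives $|\tilde w-z|_\infty\le h_j(\hat p)$. After soft thresholding at $h_j(\hat p)$, the error in coordinate $k$ is at most $\min(|z_k|,2h_j(\hat p))$. By (7.2) the $L_q$-error on this level is at most $Cb_j(\hat p)$.

On the remaining levels we observe $w$ completely and threshold at $h_j(\infty)$. Each has error at most $Cb_j(\infty)$, and together they cost at most $CJ_0$ observations.

Summation over the levels bounds the error by $C\Lambda^2\varepsilon$. The first round uses $O(p_0\Lambda^3)$ observations and the second $O(\hat p\Lambda^2+J_0)$. □

The case $\mu_0=\mu$ describes known smoothness. Comparing with it, we see that adaptation costs a power of $1/\delta$ in information exactly when $\mu>\mu_0$ and $\theta(\mu_0)>1/(\mu+a+1/2)$. For every $q>2$ this happens once $\mu$ is large enough.

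*Remark 3.* For $a=0$ and $q=\infty$ we have the stable summation of trigonometric series. It is observed in [19, Section 8] that for known $\mu$ about $(\delta\sqrt\Lambda)^{-1/\mu}$ coefficients give the optimal accuracy $(\delta\sqrt\Lambda)^{(\mu-1/2)/\mu}$. The adaptive method of [24] uses a number governed by $\mu_0$ instead.

This dependence is unavoidable. If we insert the optimal accuracy for $\mu_0$ into (7.3), we get
$$n\ge c\,(\delta\sqrt\Lambda)^{-1/\mu_0}/\Lambda$$
even for the zero function.

By Sidon's theorem, the closed span in $C(0,1)$ of the system $\{\sqrt2\cos(2\pi2^kt)\}$ is isomorphic to $\ell_1$. It has cotype 2, so Theorem 1 applies to this system. Both systems are uniformly bounded. Hence the growth of the uniform norms of a system does not decide whether adaptation is cheap.

## 8. Concluding discussion

The two noise models, which differ in (1.1) only by a shift of $1/2$, behave differently once the smoothness is unknown. Bounded noise confines the error to an ellipsoid of optimal size in every norm, and a few random observations can test ellipsoids. Under white noise, Lemmas 3 and 4 provide such ellipsoids when $Y$ has cotype 2. Theorem 2 shows that no other device works for all problems in any further space.

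Lemma 5 uses only that the functionals have norm one. So the lower bounds of Theorem 2 and Remark 2, and the bound (7.3), remain valid when repetitions with independent noise are allowed, as in [19, Section 9].

We have counted observations, not arithmetic operations, and the operator $W$ comes from a separation argument. For Hilbert norms it is not needed if good linear methods are at hand, because Steps 2 and 3 in the proof of Theorem 1 can then use the norm of $Y$ itself.

We have also allowed arbitrary linear functionals and assumed $\delta$ known. The probes are global. For binned data they are weighted sums over fine bins, so the saving is real only where such a sum can be acquired as one observation. Finally, we do not know the optimal dependence of the additive term in Theorem 1 on $K$.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

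[2] A. Andoni. High frequency moments via max-stability. In *Proc. IEEE ICASSP*, 2017.

[3] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 47:890–916, 2018.

[4] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59:472–481, 2013.

[5] G. Blanchard, M. Hoffmann, and M. Reiß. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, 12:3204–3231, 2018.

[6] A. Carpentier, J. Eisert, D. Gross, and R. Nickl. Uncertainty quantification for matrix compressed sensing and quantum tomography problems. In *High Dimensional Probability VIII*. Birkhäuser, 2019.

[7] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20:2217–2246, 2014.

[8] J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators.* Cambridge University Press, 1995.

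[9] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B*, 57:301–369, 1995.

[10] S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity*, 8:277–300, 1992.

[11] I. M. Johnstone, G. Kerkyacharian, D. Picard, and M. Raimondo. Wavelet deconvolution in a periodic setting. *J. Roy. Statist. Soc. Ser. B*, 66:547–573, 2004.

[12] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 1:171–225, 2018.

[13] D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[15] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[16] D. M. Malioutov, S. R. Sanghavi, and A. S. Willsky. Sequential compressed sensing. *IEEE J. Sel. Top. Signal Process.*, 4:435–444, 2010.

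[17] P. Mathé. Random approximation of Sobolev embeddings. *J. Complexity*, 7:261–281, 1991.

[18] P. Mathé and B. Hofmann. Tractability of linear ill-posed problems in Hilbert space. arXiv:2401.09919, 2024.

[19] P. Mathé and S. V. Pereverzev. Optimal discretization of inverse problems in Hilbert scales. Regularization and self-regularization of projection methods. WIAS Preprint 548, 2000; *SIAM J. Numer. Anal.*, 38:1999–2021, 2001. Section numbers refer to the preprint.

[20] P. Mathé and S. V. Pereverzev. Regularization of some linear ill-posed problems with discretized random noisy data. *Math. Comp.*, 75:1913–1929, 2006.

[21] P. Mathé and S. V. Pereverzev. Complexity of linear ill-posed problems in Hilbert space. *J. Complexity*, 38:50–67, 2017.

[22] Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.

[23] E. Novak. Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity*, 8:22–36, 1992.

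[24] A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.*, 26:2420–2469, 1998.

[25] R. Ward. Compressed sensing with cross validation. *IEEE Trans. Inform. Theory*, 55:5773–5782, 2009.
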